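# FedAPA Prototypes Rotate: Generic Nonconvergence of Federated Prototype Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated learning algorithm FedAPA, clients train against frozen class prototypes and then replace them by new class means. Its convergence bound contains an error floor caused by this refresh. This paper asks whether the prototypes ever stop moving, and shows in two standard models that they generically do not. For linear encoders and almost every dataset with enough samples, every stationary point at which the encoders can reach all prototypes has rank one. For linearly independent inputs and small weight decay, exact local training generically fails to converge even with correct labels. For unconstrained features, we determine the motion. With unambiguous labels and temperature at least 1/3, every affinely independent common start converges to a regular simplex, under any label skew. With a few ambiguous inputs, the shape still converges, but it generically rotates forever at an angular velocity that we compute to first order.

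## I. Introduction

Prototype-based federated learning (FL) lets clients with different models collaborate by exchanging class means of their embeddings. FedAPA, proposed by Guo, Mao, and Ho [1] for Wi-Fi crowd counting, averages these prototypes with similarity weights and pads missing classes. The results serve as anchors in two cosine contrastive losses.

The analysis in [1, Theorem 2] bounds the average squared gradient by an optimization term, a variance term, and a constant that accounts for prototype movement. The constant comes from charging the largest possible movement in every round. It is therefore natural to suspect that it is an artifact, and that the prototypes eventually settle.

The obstruction turns out to be rotational symmetry. Rotating all embeddings and classifiers together changes nothing, so the orientation of the embedding space cannot be used to solve the stationarity equations. However, each client treats the anchors as fixed, so the torque they exert on its embeddings must still vanish. This leaves more equations than effective unknowns.

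The contributions are as follows:

- We prove that, for almost every sufficiently large dataset, FedAPA with linear encoders has no aligned stationary point of rank at least two. This holds for every positive temperature, loss weight, and weight decay.
- For unconstrained features and unambiguous labels, we prove convergence to a regular simplex and find the local rate. With $C$ classes, convergence is quadratic at temperature $1/(C-1)$.
- We show that one ambiguous input generically turns the limit into a uniformly rotating configuration.
- We combine the first two results to prove nonconvergence of exact local training on the full hybrid objective.

**Table I. Main notations.**

| Symbol | Meaning |
|---|---|
| $N,\ d$ | Number of clients; embedding dimension |
| $C\ge3,\ n=C-1$ | Number of classes; dimension of the simplex |
| $\mathcal C_i,\ C_i$ | Classes of client $i$; their number |
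| $\mathcal J_c,\ N_c\ge1$ | Clients holding class $c$; their number |
| $\tau,\ \beta=1/\tau$ | Temperature; its inverse |
| $\lambda,\ \gamma$ | Final contrastive weight; weight decay |
| $M_i,\ D_i$ | Sample size and input dimension of client $i$ |
| $\hat v$ | Unit vector in the direction of $v$ |

Section II discusses earlier work, and Section III states the problem. Section IV presents the theorems. Sections V and VI discuss their scope and conclude. All proofs are in Appendix A.

## II. Related Works

### A. Prototype-Based FL

FedProto [2] introduced prototype exchange, and FedPCL [3] combined global and client-wise contrastive terms on frozen backbones. The guarantees in [1], [2] reach a target accuracy by making the prototype weight proportionally small. Recent work studies the propagation of prototype errors [4] and proposes rotation-invariant alignment losses [5]. We ask instead whether a limit exists at a fixed prototype weight.

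### B. Neural Collapse

Class means of trained networks often form a regular simplex [6]. With unconstrained features [7], this configuration minimizes several classification and contrastive objectives [8]–[10]. Convergence toward fixed prototypes is studied in [11]. In FedAPA the objective changes every round and all classes respond simultaneously, so these results do not give convergence.

### C. Stop-Gradient Dynamics and Drift

The closest work is by Ponce et al. [12]. They show that stop-gradient self-supervised training with squared loss is generally not a gradient method. In their linear model, equilibria of maximal rank nevertheless exist for a dense set of data distributions and small weight decay. Theorem 1 shows that the equilibria themselves can be absent when the frozen targets are contrastive prototypes.

Drift along symmetry orbits is a classical theme of equivariant dynamics [13], [14], from which we take the reduction in Lemma 7. It also occurs in nonreciprocal physical systems [15] and antisymmetric attention [16]. That general theory does not decide whether a particular algorithm drifts when only its data vary. Unlike the drift in [17], the motion found here requires no gradient noise.

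## III. Preliminaries and Problem Statement

### A. FedAPA

Client $i$ uploads the mean embedding $p_i^c\in\mathbb R^d$ of each class $c\in\mathcal C_i$. We call $\mathbf P=(p_i^c)$ the *state*. The server forms

$$q_i^c=\sum_{j\in\mathcal J_c}\alpha_{ij}^c\,p_j^c,\qquad \alpha_{ij}^c=\frac{\exp(\beta\,\hat p_i^c\cdot\hat p_j^c)}{\sum_{j'\in\mathcal J_c}\exp(\beta\,\hat p_i^c\cdot\hat p_{j'}^c)}.$$

For $c\notin\mathcal C_i$, it pads both $p_i^c$ and $q_i^c$ with $\bar p_c=N_c^{-1}\sum_{j\in\mathcal J_c}p_j^c$. The two contrastive losses of a unit embedding $u$ with label $y$ add up to the convex function

$$F_{i,y}(u)=\log\sum_c e^{\beta u\cdot(\hat q_i^c-\hat q_i^y)}+\frac1N\sum_j\log\sum_c e^{\beta u\cdot(\hat p_j^c-\hat p_j^y)}.\tag{1}$$

In round $t$, client $i$ trains its parameters $w_i$ on

$$\mathcal L_i(w_i;\mathbf P_{t-1})=\mathcal L_{ce}(w_i)+\lambda_t\,\mathbb E_{(x,y)}F_{i,y}(\hat r_i(x)),\tag{2}$$

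where $r_i$ is its encoder and $\mathcal L_{ce}$ is its classifier's cross-entropy. The weights $\lambda_t$ are positive and equal $\lambda$ after a finite warm-up.

### B. Stationary Points

Let $\mathbf P(w)$ be the state produced by $w=(w_i)$. We call $w$ *stationary* if all normalizations are defined and, with $\lambda_t=\lambda$,

$$\nabla_{w_i}\mathcal L_i(w_i;\mathbf P)\big|_{\mathbf P=\mathbf P(w)}=0\quad\text{for all }i.\tag{3}$$

The left side is the gradient at the start of a round, whatever local optimizer is used.

A state is *common* if $p_i^c=p_c$ does not depend on $i$. It is a *consensus simplex* if, in addition, $\|p_c\|=1$ and $p_c\cdot p_l=-1/n$ for $c\ne l$. When $d\ge n$, we fix one consensus simplex $\mathbf E=(e_c)$ and write $H$ for its span.

## IV. Convergence Analysis

### A. Assumptions

We use two alternative models.

**Assumption 1 (Linear encoders).** Client $i$ has inputs $X_i\in\mathbb R^{D_i\times M_i}$ with fixed labels from $C_i\ge3$ classes. Its encoder is $r=W_ix$, and its logits are $\Theta_ir+\vartheta_i$. The objective (2) includes weight decay $\frac\gamma2\|w_i\|^2$, where $w_i=(W_i,\Theta_i,\vartheta_i)$ and $\gamma>0$.

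The inputs may be the outputs of different frozen backbones. We call $w$ *aligned* if every prototype lies in the range of every $W_i$. This holds whenever the encoders have the same range, and in particular when they have full row rank.

**Assumption 2 (Unconstrained features).** We have $d\ge n$. Each client has a distribution $\Pr_i$ on finitely many input–label pairs. Embeddings are free unit vectors, the classifier is an arbitrary function of the embedding, and each round minimizes (2) to its infimum.

Under Assumption 2, cross-entropy can approach its infimum whenever distinct inputs have distinct embeddings. An arbitrarily small perturbation ensures this. Hence the limiting embedding of $x$ minimizes $\sum_y\Pr_i(y\mid x)F_{i,y}$ on the unit sphere, and we take this as the update. An input is *ambiguous* if it has more than one possible label.

### B. Convergence Results

**Theorem 1 (Absence of stationary points).** Let Assumption 1 hold, and fix $\tau,\lambda,\gamma>0$. For Lebesgue-almost every $(X_i)$:

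(a) If $N=1$ and $M_1>C$, every stationary point has an encoder of rank one.

(b) For any $N$, there is no aligned stationary point whose largest encoder rank $k$ satisfies $k\ge2$ and $\min_iM_i\ge k^2+2C$.

Thus, if every $M_i\ge d^2+2C$, an aligned stationary point places all embeddings on one line. On any compact set of parameters with the properties in (b), the start-of-round gradient is bounded away from zero. No choice of optimizer or step size changes this bound.

We next describe the case without ambiguous inputs under Assumption 2, and write $\Psi_0$ for one round. A state is *admissible* if all normalizations are defined and no $\nabla F_{i,c}$, $c\in\mathcal C_i$, vanishes on the closed unit ball. Let $\mathcal B$ be the set of states whose $\Psi_0$-orbit stays admissible and converges to a consensus simplex. Put

$$\rho=\frac{(C-1)\tau-1}{(C-1)\tau+1}.$$

**Theorem 2 (Convergence to a simplex).** Let Assumption 2 hold with no ambiguous inputs.

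(a) For every $\tau>0$, the set $\mathcal B$ is open and contains all consensus simplices. Its orbits converge with error $O(\theta^t)$ for every $\theta>|\rho|$. For $C\ge4$, the spectral radius of $D\Psi_0(\mathbf E)$ modulo rotations is exactly $|\rho|$. If $\tau=1/(C-1)$, the error is $O(\theta^{2^t})$ for some $\theta<1$.

(b) If $\tau\ge1/3$, then $\mathcal B$ contains every common state of affinely independent unit vectors.

(c) Draw the initial prototypes independently and uniformly from the sphere. Use either one set for all clients or, if all clients hold all classes, one set per client. For every $\tau>0$, the start lies in $\mathcal B$ with probability tending to one as $d\to\infty$.

Part (b) allows arbitrary label skew, including one class per client. Throughout $\mathcal B$, the personalized prototypes become identical in the limit. The next theorem shows that the limiting shape is robust, while the limiting orientation is not. Let

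$$\varepsilon=\max_{i,\ c\in\mathcal C_i}\Pr\nolimits_i(x\text{ is ambiguous}\mid c).$$

**Theorem 3 (Perpetual rotation).** Let Assumption 2 hold, and suppose that no input has all $C$ labels. Fix $\mathbf P_0\in\mathcal B$ and $\theta\in(|\rho|,1)$. There is $\varepsilon_0>0$ such that, whenever $\varepsilon<\varepsilon_0$,

$$\mathbf P_t=ZU^t\mathbf P^*+O(\theta^t).\tag{4}$$

Here $Z$ is orthogonal, $\mathbf P^*=\mathbf E+O(\varepsilon)$ spans $H$, and $U$ is a rotation of $H$ satisfying

$$U=I+\frac n{2C}\sum_i\sum_{x\ \mathrm{ambiguous}}\sum_{c\in\mathcal C_i}\frac{\Pr_i(x\mid c)}{N_c}\big(u_{i,x}e_c^\top-e_cu_{i,x}^\top\big)+O(\varepsilon^2),\tag{5}$$

where $u_{i,x}$ is the embedding of $x$ computed at $\mathbf E$.

Fix supports containing at least one ambiguous input. For almost all distributions with these supports and $\varepsilon<\varepsilon_0$, we have $U\ne I$, and $\|\mathbf P_{t+1}-\mathbf P_t\|$ has a positive limit.

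For example, suppose the only ambiguous input appears at one client, once with label $a$ and once with label $b$. Let that client's class sizes be $m^a$ and $m^b$. By symmetry, $u_{i,x}$ is the direction of $e_a+e_b$. Then (5) gives a rotation per round by the angle

$$\sqrt{\frac{C-1}{8C}}\ \Big|\frac1{N_am^a}-\frac1{N_bm^b}\Big|+O(\varepsilon^2).$$

Either class imbalance or label skew is therefore enough to drive the rotation.

Finally, linear encoders need no ambiguous inputs to fail, and along the following runs alignment need not be assumed.

**Theorem 4 (Nonconvergence with correct labels).** Let Assumption 1 hold with $d\ge n$, $\tau\ge1/3$, and $D_i\ge M_i>C^2$, and let all clients hold all classes. Start from a common state of affinely independent unit vectors, and minimize each local objective exactly. For almost every $(X_i)$ and almost every sufficiently small $\gamma$, the parameters are bounded, none of their limit points is stationary, and

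$$\liminf_{t\to\infty}\|\mathbf P_{t+1}-\mathbf P_t\|>0.$$

## V. Discussions

### A. Temperature and Stopping Rules

For the crowd counts $0,\dots,20$ and the default $\tau=0.5$ of [1], Theorem 2(b) applies and $\rho=9/11$. Quadratic convergence occurs at $\tau=0.05$. In the setting of Theorem 3, all inner products between prototypes converge, so the rotation does not affect their limiting cosine similarities. A stopping rule should monitor the Gram matrix of the prototypes, since a rule based on their displacement may never trigger.

### B. Limitations

For $N\ge2$, Theorem 1 does not exclude stationary points that are not aligned. We do not know whether Theorem 2(b) extends below $\tau=1/3$. Uniform rotation is proved only under Assumption 2 with small $\varepsilon$. Trainable deep backbones of limited capacity are outside both models, and we report no experiments.

## VI. Conclusion

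Persistent prototype movement is a real property of FedAPA. Freezing the anchors of a rotation-invariant contrastive loss creates torque equations that generic data cannot satisfy at aligned points of rank at least two. With unconstrained features and nearly unambiguous labels, the algorithm still learns a stable shape, and its convergence is properly measured modulo rotations.

## Appendix A: Convergence Analysis

### A. Notations and Cited Results

Sets built from polynomials and $\exp$ by Boolean operations and projections are called *definable*. They form an o-minimal structure [18], which gives the following facts [19, Chs. 3–4].

- If all fibers of a definable map have dimension at most $e$, its domain has dimension at most $e$ plus that of its image. The reverse inequality holds if all nonempty fibers have dimension at least $e$.
- A definable subset of $\mathbb R^m$ has dimension less than $m$ exactly when its interior is empty. It then has measure zero.

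All sets counted below are definable.

We also use the Łojasiewicz inequality, as in [20]. For an analytic function $f$ on a product of spheres and a value $f_*$, there are $\chi\in(0,1)$ and $K$ such that $|f-f_*|^\chi\le K\|\operatorname{grad}f\|$ wherever $|f-f_*|$ is small enough.

Let $B$ be the span of all differences $\hat p_j^c-\hat p_j^l$. Let $B_i$ be the span of $B$ and the differences $\hat q_i^c-\hat q_i^l$. Their dimensions are $b\le b_i$. For a fixed client and a skew-symmetric matrix $\Xi$, define the *torque*

$$h_{y,\Xi}(r)=\nabla F_{i,y}(\hat r)\cdot\Xi\hat r.$$

We omit the client index when it is clear.

### B. Stationary Points

The first lemma is a variant of the usual balancedness identity for linear layers; compare [12].

**Lemma 1 (Zero torque).** At a stationary point, let $R=WX$ have columns $r_s$. Let $G$ be the gradient of (2) with respect to $R$, with anchors frozen and without weight decay. Then $\gamma W=-GX^\top$ and

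$$\gamma WW^\top=-GR^\top=\gamma\Theta^\top\Theta-\frac\lambda M\sum_s(I-\hat r_s\hat r_s^\top)\nabla F_{y_s}(\hat r_s)\,\hat r_s^\top.\tag{6}$$

Consequently, $R$ and $W$ have the same range, and

$$\sum_sh_{y_s,\Xi}(r_s)=0\quad\text{for every skew }\Xi.\tag{7}$$

*Proof.* The first identity is stationarity in $W$. Let $\Delta$ be the gradient of $\mathcal L_{ce}$ with respect to the logits. Stationarity in $\Theta$ gives $\gamma\Theta=-\Delta R^\top$. The cross-entropy part of $G$ is $\Theta^\top\Delta$, and the chain rule for $\hat r$ then gives (6).

By (6), $\operatorname{rank}R\ge\operatorname{rank}W$, so the ranges agree. The sum in (6) is symmetric, and pairing it with $\Xi$ gives (7). ∎

**Lemma 2 (Nonconstant torque).** Let the anchors lie in $\mathbb R^k$, $k\ge2$, and let $\Xi$ be skew on $\mathbb R^k$ with $\Xi B_i\ne0$. Then $h_{y,\Xi}$ is not constant.

*Proof.* The torque vanishes at a maximum of $F_y$ on the sphere. If it were constant, $F_y$ would therefore be invariant under $e^{t\Xi}$ on the sphere.

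Expanding (1) gives $e^{NF_y(u)}=\sum_{v\in\mathcal V}a_ve^{v\cdot u}$, with $\mathcal V$ finite and all $a_v>0$. Each sum over classes in (1) contains the term $1$. Hence $\mathcal V$ contains every $\beta(\hat q_i^c-\hat q_i^y)$ and $\beta(\hat p_j^c-\hat p_j^y)$, and spans $B_i$.

Finitely many distinct exponentials are linearly independent on the sphere. To see this, choose a plane on which the exponents have distinct projections $z_v\in\mathbb C$. On its unit circle the functions are $\exp((\bar z_v\zeta+z_v/\zeta)/2)$. A linear relation extends to all $\zeta\ne0$, but a single term dominates as $\zeta\to\infty$ along a generic ray.

Thus $e^{t\Xi}\mathcal V=\mathcal V$ for all $t$. Finiteness gives $\Xi\mathcal V=0$, a contradiction. ∎

**Lemma 3 (Independent torque equations).** Fix the anchors and a client's class means in $\mathbb R^k$, and let $M\ge k^2+2C$. The matrices $R\in\mathbb R^{k\times M}$ with these means that satisfy (7) form a set of dimension at most $k(M-C_i)-q$, where $q=\binom k2-\binom{k-b_i}2$.

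*Proof.* Assume $q>0$. In the skew matrices, choose a complement $\mathfrak h$ of those that vanish on $B_i$. Its dimension is $q$. The affine space with the given means has dimension $k(M-C_i)$. Where the $q$ equations indexed by $\mathfrak h$ have independent differentials on this space, their solutions have codimension $q$.

At any other point, there is a unit $\Xi\in\mathfrak h$ such that $\nabla h_{y_s,\Xi}(r_s)$ is constant within each class. Fix this $\Xi$. By Lemma 2, $\nabla h_{y,\Xi}$ is not identically zero. It is homogeneous of degree $-1$, so it is a nonconstant analytic map on the connected set $\mathbb R^k\setminus\{0\}$. Its level sets thus have dimension at most $k-1$.

In each class, the first embedding is free, the last is determined by the mean, and all others lie in one level set. The codimension is therefore at least $M-2C_i$. Letting $\Xi$ vary leaves codimension at least $M-2C_i-(q-1)\ge q$. ∎

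**Proof of Theorem 1.**

*Step 1: Count the datasets that produce given embeddings.* Fix $(R_i)$, with ranks $k_i$. These matrices determine the anchors. They also determine each classifier, as the unique minimizer of a strongly convex function. Hence they determine each $G_i$.

Consider one client, of rank $k$. By (6), $WW^\top$ is determined, so $W$ ranges over a set of dimension $kD-\binom{k+1}2$. Given $W$, the data satisfy $WX=R$ and $GX^\top=-\gamma W$. The difference $Y$ of two solutions satisfies $WY=0$ and $GY^\top=0$. As $\operatorname{rank}G\ge k$, these differences form a space of dimension at most $(D-k)(M-k)$. The compatible data therefore have dimension at most

$$DM-kM+\binom k2.\tag{8}$$

*Step 2: One client.* Suppose $k\ge2$, and rotate the range to $\mathbb R^k$. The set of $R$ with nonzero columns and class means is connected. On it, the sums in (7), with anchors computed from $R$, are analytic.

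They do not all vanish identically. Indeed, fix class means with distinct directions and choose $\Xi B\ne0$. Some class has two samples $r_1,r_2$. Hold $r_1+r_2\ne0$ and all other columns fixed, and let $r_1\to0$ along a ray. By Lemma 2, the limit of the sum depends on the ray.

So the possible $R$ have dimension at most $kM-1$. By (8), the pairs $(X,R)$ have dimension at most $DM-1+\binom k2$. Each nonempty fiber over $X$ contains a free orbit of the orthogonal group of $\mathbb R^k$, of dimension $\binom k2$. The set of $X$ has dimension at most $DM-1$, which proves (a).

*Step 3: Normal form for several clients.* Rotating client $i$ by an orthogonal $Z$ means replacing $(W_i,\Theta_i)$ by $(ZW_i,\Theta_iZ^\top)$. A common rotation of all clients preserves stationarity. So does a rotation of client $i$ alone that fixes $B_i$ and its own prototypes pointwise.

For an aligned point, first rotate all clients so that $B$ and the span of the prototypes are initial coordinate subspaces. Then rotate each client while fixing the latter span. We obtain $B=\mathbb R^b$ and $\operatorname{range}W_i=\mathbb R^{k_i}$, with all prototypes in every $\mathbb R^{k_i}$.

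Fix the integers $b,b_i,k_i$, for which there are finitely many choices. Let $\mathcal I$ be the set of resulting pairs $(X,R)$.

*Step 4: Bound the dimension of $\mathcal I$.* Put $j_i=k_i-\max(b,1)\ge0$. If $b\ge1$, the unit prototypes of client $i$ share their component orthogonal to $B$. This takes $k_i-b$ parameters. Each prototype then takes at most $b-1$ parameters for its direction and one for its length. If $b=0$, there is one direction and there are $C_i$ lengths.

In both cases, the prototypes of client $i$ have at most $k_iC_i-j_i(C_i-1)$ parameters. Adding the bounds in Lemma 3 and (8) gives

$$\dim\mathcal I\le\sum_i\Big[D_iM_i-j_i(C_i-1)+\binom{k_i-b_i}2\Big].$$

*Step 5: Remove the symmetries.* The space spanned by $B_i$ and the prototypes of client $i$ has dimension at most $b_i+1$. We may rotate each client in the orthogonal complement of this space in $\mathbb R^{k_i}$, and then rotate all clients within $B$. Different choices give different $(R_i)$, since $R_i$ spans $\mathbb R^{k_i}$. Thus every nonempty fiber of $\mathcal I$ over $X$ has dimension at least

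$$\binom b2+\sum_i\binom{(k_i-b_i-1)_+}2.$$

We have $\binom{k_i-b_i}2-\binom{(k_i-b_i-1)_+}2=(k_i-b_i-1)_+\le j_i$. Hence the set of datasets has dimension at most

$$\sum_iD_iM_i-\sum_ij_i(C_i-2)-\binom b2.$$

Some $k_i\ge2$, so either $b\ge2$ or some $j_i\ge1$. Since $C_i\ge3$, this dimension is less than $\sum_iD_iM_i$, which proves (b). ∎

### C. Convergence Without Ambiguous Inputs

**Lemma 4 (Local solutions).** Let $F$ be convex and analytic, with no critical point in the closed unit ball. It has a unique minimizer $u$ on the sphere, characterized by $\nabla F(u)=-\mu u$ with $\mu>0$. The minimizer is analytic in any analytic parameters of $F$.

*Proof.* The minimizers over the ball form a convex subset of the sphere, hence one point. The stated equation is the optimality condition for the ball. The implicit function theorem applies because $\nabla^2F+\mu I$ is positive definite. ∎

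Consider a common state $P=(p_c)$ of unit vectors that are not all equal. Aggregation and padding return $P$. The state is admissible because $p_c\cdot\nabla F_{i,c}<0$ everywhere. The next state is therefore common. We denote it by $T(P)=(p_c')$, where

$$\mu_cp_c'=\sum_{l\ne c}\kappa_{cl}(p_c-p_l),\qquad\kappa_{cl}=e^{\beta p_c'\cdot(p_l-p_c)},\qquad\mu_c>0.\tag{9}$$

**Lemma 5 (One-round descent).** Let $K_{cl}=e^{-\beta\|p_c-p_l\|^2/2}$ and $\mathcal E(P)=\sum_{c<l}K_{cl}$. If $\beta\le3$, then

$$\mathcal E(T(P))\le\mathcal E(P)-\frac\beta2\sum_c\mu_c\|p_c'-p_c\|^2.$$

*Proof.* *Step 1: A scalar inequality.* For real $\xi,\xi'$ with sum $s$, we claim

$$e^{s-s^2/24}\le1+\xi e^\xi+\xi'e^{\xi'}.\tag{10}$$

The right side is at least $1-2/e>e^{-2}$, which settles $s\le-2$. The function equal to $\xi e^\xi$ for $\xi\ge-1$, and to $-1/e$ otherwise, is a convex minorant of $\xi e^\xi$. So for $s\ge-2$, the right side is at least $1+se^{s/2}$.

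Now write $e^s=1+2e^{s/2}\sinh(s/2)$. The claim follows from $2\sinh(s/2)\le s$ for $s\le0$, and $2\sinh(s/2)\le se^{s^2/24}$ for $s\ge0$.

*Step 2: Sum over pairs.* Put $v_c=p_c'-p_c$ and $\xi_{cl}=\beta v_c\cdot(p_l-p_c)$, so that $\kappa_{cl}=K_{cl}e^{\xi_{cl}}$. The sum $s=\xi_{cl}+\xi_{lc}$ satisfies $|s|\le2\beta\|v_c-v_l\|$. The new value of $K_{cl}$ is

$$K_{cl}\,e^{s-\beta\|v_c-v_l\|^2/2}\le K_{cl}\,e^{s-s^2/(8\beta)}\le K_{cl}\,e^{s-s^2/24}.$$

By (10), $\mathcal E(T(P))-\mathcal E(P)\le\sum_c\sum_{l\ne c}\kappa_{cl}\xi_{cl}$. By (9), the inner sum is $-\beta\mu_cp_c'\cdot v_c=-\beta\mu_c\|v_c\|^2/2$. ∎

We next linearize. Let $\Pi_c=I-e_ce_c^\top$, and let $\Pi_H=\frac nC\sum_ce_ce_c^\top$ be the projection onto $H$. For a state or perturbation $v$, let $\bar v_c$ be its average over $\mathcal J_c$, and set $\Lambda(v)=\frac nC\sum_c\bar v_ce_c^\top$.

**Lemma 6 (Spectrum).** The derivative $D\Psi_0(\mathbf E)$ sends $v$ to the common perturbation obtained by applying $DT(\mathbf E)$ to $(\Pi_c\bar v_c)$. The following eigenvectors of $DT(\mathbf E)$ span its domain.

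| Perturbation $v_c$ | Eigenvalue |
|---|---|
| $\Xi e_c$, with $\Xi$ skew | $1$ |
| $Je_c$, with $J$ symmetric on $H$ and all $e_l^\top Je_l=0$ | $\rho$ |
| $\Pi_ca$, with $a\in H$ | $\rho/n$ |
| $a$, with $a\perp H$ | $0$ |

The second family is nonzero when $C\ge4$.

*Proof.* Cosines between nearly equal vectors change only at second order. Thus each $\hat q_i^c$ has derivative $\Pi_c\bar v_c$. Because of padding, so does $N^{-1}\sum_j\hat p_j^c$. The first claim follows from (1).

For $v_c\perp e_c$, divide (9) by $\sum_{l\ne c}\kappa_{cl}$, differentiate, and apply $\Pi_c$. The output $v'$ satisfies

$$\frac Cnv_c'=v_c-\frac1n\sum_{l\ne c}\Pi_cv_l-\frac\beta n\sum_l(v_c'\cdot e_l+e_c\cdot v_l)\Pi_ce_l.$$

Equivalently,

$$\Big(I+\frac\beta n\Pi_H\Big)v_c'=v_c-\frac1C\Pi_c\sum_lv_l-\frac\beta n\Pi_c\Lambda(v)^\top e_c.$$

Since $\rho=(n-\beta)/(n+\beta)$, substitution verifies rows one, two, and four. For row three, $C^{-1}\sum_lv_l=(1-1/n)a$ and $\Lambda(v)=-\frac nC\sum_l(a\cdot e_l)e_le_l^\top$. Hence $\Pi_c\Lambda(v)^\top e_c=v_c/n$, which gives $\rho/n$.

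Subtracting vectors from the last two rows makes $\sum_lv_l=0$. Then $v_c=\Lambda(v)e_c$, which splits into the first two rows. The second family has dimension at least $n(n+1)/2-C$, which is positive for $C\ge4$. ∎

**Lemma 7 (Convergence modulo rotations).** Fix $\theta\in(|\rho|,1)$. Let $\Psi$ be analytic, commute with orthogonal maps, and be $O(\varepsilon)$-close to $\Psi_0$ in $C^2$ on a fixed neighborhood of $\mathbf E$. For small $\varepsilon$, there are $\mathbf P^*=\mathbf E+O(\varepsilon)$ and an orthogonal $U$ such that $\Lambda(\mathbf P^*)$ is symmetric and $\Psi(\mathbf P^*)=U\mathbf P^*$. Both are analytic in the parameters of $\Psi$. Every orbit starting in a fixed neighborhood of the consensus simplices satisfies (4).

*Proof.* For $\mathbf P$ near $\mathbf E$, take the isometric polar factor of $\Lambda(\mathbf P)|_H$. Complete it by Gram–Schmidt to an analytic orthogonal matrix $Z(\mathbf P)$ with $Z(\mathbf E)=I$. Then $Z(\mathbf P)^{-1}\mathbf P$ lies in the linear space

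$$\Sigma=\{\mathbf P:\Lambda(\mathbf P)\text{ is symmetric}\}.$$

Since $\Lambda(\Xi\mathbf E)=\Xi\Pi_H$, this space is complementary to the rotation directions.

Define $\widetilde\Psi(\mathbf Y)=Z(\Psi\mathbf Y)^{-1}\Psi\mathbf Y$ on $\Sigma$ near $\mathbf E$. For $\Psi_0$, its derivative at $\mathbf E$ is $D\Psi_0(\mathbf E)$ modulo rotations. By Lemma 6, the spectral radius is at most $|\rho|$. In a suitable norm, $\widetilde\Psi$ is therefore a $\theta$-contraction of a fixed ball for all small $\varepsilon$. Its fixed point $\mathbf P^*=\mathbf E+O(\varepsilon)$ is analytic by the implicit function theorem. Put $U=Z(\Psi\mathbf P^*)$.

Write an orbit as $\mathbf P_t=Z_t\mathbf Y_t$, where $\mathbf Y_{t+1}=\widetilde\Psi\mathbf Y_t$ and $Z_{t+1}=Z_tZ(\Psi\mathbf Y_t)$. Then $\mathbf Y_t=\mathbf P^*+O(\theta^t)$ and

$$\|Z_{t+1}U^{-t-1}-Z_tU^{-t}\|=\|Z(\Psi\mathbf Y_t)-U\|=O(\theta^t).$$

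Thus $Z_tU^{-t}$ converges at the same rate, which gives (4). ∎

**Proof of Theorem 2.**

*Step 1: Part (a).* Apply Lemma 7 to $\Psi_0$, for which $\mathbf P^*=\mathbf E$ and $U=I$. The set $\mathcal B$ is open because admissibility is open and $\Psi_0$ is continuous at admissible states. Lemma 6 gives the spectral radius. If $\rho=0$, the range of $D\Psi_0(\mathbf E)$ consists of rotation directions. Then $D\widetilde\Psi_0(\mathbf E)=0$, and the same argument gives quadratic convergence.

*Step 2: Affine independence persists.* For (b), regard $P$ as a matrix with rows $p_c$. Equation (9) reads $T(P)=A(P)P$, where $A(P)$ has negative off-diagonal entries and zero row sums. By Perron–Frobenius, it has rank $n$ and a positive left null vector $\pi$.

Affine independence means that $\mathbf 1$ and the columns of $P$ span $\mathbb R^C$. The columns of $T(P)$ then span $\pi^\perp$, which does not contain $\mathbf 1$. So $T(P)$ is affinely independent, and its convex hull contains the origin.

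Hence, for $t\ge1$, each $p_c$ has some $p_l$ with $p_c\cdot p_l\le0$. Pairing (9) with $p_c$ gives $\mu_c\ge e^{-2\beta}$.

*Step 3: The orbit converges.* Let $s_t=\|P_{t+1}-P_t\|$ and $g_t=\mathcal E(P_t)-\lim_{t'}\mathcal E(P_{t'})$. Lemma 5 and Step 2 give $s_t^2=O(g_t-g_{t+1})$. The smooth expression

$$\beta(I-uu^\top)\sum_le^{\beta u\cdot(p_l-p_c)}(p_l-p_c)$$

vanishes at $u=p_c'$ and equals $\operatorname{grad}_c\mathcal E$ at $u=p_c$. Thus $\|\operatorname{grad}\mathcal E(P_t)\|=O(s_t)$, and the Łojasiewicz inequality gives $g_t^\chi=O(s_t)$.

If some $g_t=0$, the orbit is constant from then on. Otherwise, concavity gives $s_t=O(g_t^{1-\chi}-g_{t+1}^{1-\chi})$, which is summable. The limit $P_\infty$ has the origin in its convex hull, so its rows are not all equal. It is therefore a fixed point, and $A(P_t)\to A:=A(P_\infty)$.

*Step 4: The eigenvalues of $A$ lie in $[0,1]$.* At a fixed point, $\kappa_{cl}=K_{cl}$ is symmetric. So $A$ is self-adjoint and positive semidefinite for the inner product weighted by $(\mu_c)$.

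Suppose it has eigenvalues above one, all at least $1+4\delta$ with $\delta>0$. Split $z=z_++z_-$ between their eigenspaces and the others. Once $\|A(P_t)-A\|\le\delta$, the condition $\|z_-\|\le\|z_+\|$ implies that $z'=A(P_t)z$ satisfies

$$\|z'_-\|\le(1+2\delta)\|z_+\|\le\|z'_+\|.$$

Some solution of $z_{t+1}=A(P_t)z_t$, $t\ge t_0$, is therefore unbounded. But affine independence gives $z_{t_0}=P_{t_0}a+a_0\mathbf 1$ for some $a,a_0$. Then $z_t=P_ta$ for $t>t_0$, which is bounded. This is a contradiction.

*Step 5: The limit is a regular simplex.* One eigenvalue is zero, so $\operatorname{tr}A\le n$. On the other hand, pairing (9) with $p_c$ gives

$$\frac1{A_{cc}}=\frac{\sum_{l\ne c}K_{cl}(1-p_c\cdot p_l)}{\sum_{l\ne c}K_{cl}}\le\frac1n\sum_{l\ne c}(1-p_c\cdot p_l),$$

because $K_{cl}$ is strictly decreasing in $1-p_c\cdot p_l$. Equality requires $p_c\cdot p_l$ to be the same for all $l\ne c$. Summing over $c$ and applying Cauchy–Schwarz, we obtain

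$$\frac{C^2}n\le\frac{C^2}{\operatorname{tr}A}\le\sum_c\frac1{A_{cc}}\le\frac{C^2-\|\sum_cp_c\|^2}n.$$

Equality holds throughout. Hence $\sum_cp_c=0$ and $p_c\cdot p_l=-1/n$ for $c\ne l$, which proves (b).

*Step 6: Part (c).* Orbits stay in the span of the start, and the Gram matrix of the random vectors tends to the identity in probability. By openness and rotation invariance, it suffices to treat orthonormal vectors.

Consider states $p_i^c=g_i\otimes f_c$. Here the $g_i\in\mathbb R^N$ are unit vectors with nonnegative entries, and $(f_c)$ is either orthonormal or a centered regular simplex. Let $e_c$ be the direction of $f_c-C^{-1}\sum_lf_l$. These states are admissible, since $F_{i,c}$ strictly decreases in the direction $\mathbf 1\otimes e_c$.

The aggregation weights do not depend on $c$, so every anchor set has the form $(g\otimes f_l)_l$. At $u\otimes e_c$, its term in (1) has gradient equal to a negative multiple of $g\otimes e_c$. The size of this multiple lies between fixed positive constants. By Lemma 4, the next state is $g_i'\otimes e_c$, where $g_i'$ is the direction of $\sum_j\omega_{ij}g_j$. The $\omega_{ij}$ also lie between fixed positive constants, since $\|\sum_j\alpha_{ij}g_j\|\ge N^{-1/2}$.

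Rescale each $g_i$ to have coordinate sum one. The update is then a convex combination with weights bounded below. The convex hulls are nested and their diameters shrink geometrically, so the $g_i$ have a common limit. For a common orthonormal start, all $g_i$ are equal and the simplex is reached in one round, for any label sets. ∎

### D. Perpetual Rotation

**Proof of Theorem 3.**

*Step 1: The perturbed round.* Let $u_i(\mathbf P,\nu)$ minimize $\sum_y\nu_yF_{i,y}$ on the sphere. One round is

$$\Psi(\mathbf P)_i^c=\Psi_0(\mathbf P)_i^c+\sum_{x\ \mathrm{ambiguous}}\Pr\nolimits_i(x\mid c)\big[u_i(\mathbf P,\Pr\nolimits_i(\cdot\mid x))-\Psi_0(\mathbf P)_i^c\big].\tag{11}$$

At $\mathbf E$, the gradient of $\sum_y\nu_yF_{i,y}$ is $2\beta\sum_c(\sigma_c-\nu_c)e_c$, where $\sigma$ is a softmax vector. It vanishes only if $\sigma=\nu$, which is impossible when $\nu$ has a zero entry. Such probability vectors form a compact set. By Lemma 4, $\Psi$ is therefore analytic and $O(\varepsilon)$-close to $\Psi_0$ in $C^2$ on a fixed neighborhood of $\mathbf E$.

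At every admissible state, the correction in (11) is at most $2\varepsilon$, whichever minimizers are selected. Thus, for small $\varepsilon$, the orbit of $\mathbf P_0$ enters the neighborhood in Lemma 7, and (4) follows.

States lying in $H$ remain there under $\Psi$ and $\widetilde\Psi$, because each minimizer is parallel to its gradient. So $\mathbf P^*$ lies in $H$, and $U$ restricts to a rotation of $H$. Being close to $\mathbf E$, the state $\mathbf P^*$ spans $H$.

*Step 2: The angular velocity.* Write $\operatorname{skew}Y=(Y-Y^\top)/2$. Expanding the polar factor on $H$ gives $U=I+\operatorname{skew}\Lambda(\Psi\mathbf P^*)+O(\varepsilon^2)$. Also,

$$\Psi\mathbf P^*=\Psi\mathbf E+D\Psi_0(\mathbf E)(\mathbf P^*-\mathbf E)+O(\varepsilon^2).$$

The map $\operatorname{skew}\Lambda$ vanishes on radial perturbations and on the last three families in Lemma 6. Hence $\operatorname{skew}\Lambda\circ D\Psi_0(\mathbf E)=\operatorname{skew}\Lambda$. Since $\Lambda(\mathbf P^*-\mathbf E)$ is symmetric, the middle term contributes nothing. Substituting (11) into $\operatorname{skew}\Lambda(\Psi\mathbf E)$ gives (5).

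*Step 3: Genericity.* Parametrize the distributions by positive, unnormalized weights on their supports. The condition $\varepsilon<\varepsilon_0$ defines an open convex cone on which $U$ is analytic. It suffices to find one point of this cone with $U\ne I$. We may assume $\varepsilon_0<1$, so every class at every client has an unambiguous input.

Choose an ambiguous input $x$ at client $i$, and give each of its labels weight one. No two vertices of $\mathbf E$ are parallel, so $x$ has a label $a$ for which $u_{i,x}$ is not parallel to $e_a$. Give all other ambiguous pairs weight one. Give the unambiguous inputs of class $a$ at client $i$ total weight $1/\delta$, and those of every other client–class pair total weight $1/\delta^2$. Then (5) becomes

$$U=I+\frac{n\delta}{2CN_a}\big(u_{i,x}e_a^\top-e_au_{i,x}^\top\big)+O(\delta^2),$$

which differs from $I$ for small $\delta$.

Finally, (4) gives $\|\mathbf P_{t+1}-\mathbf P_t\|\to\|U\mathbf P^*-\mathbf P^*\|$. This is positive when $U\ne I$, because $\mathbf P^*$ spans $H$. ∎

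### E. Nonconvergence With Correct Labels

**Proof of Theorem 4.** Almost every dataset has linearly independent inputs at each client. Fix such a dataset and put $L=\log(1/\gamma)$. Asymptotic notation below refers to $\gamma\to0$, uniformly in the round.

*Step 1: One exact round.* Let the anchors be close to a common state in a fixed compact set of affinely independent unit configurations. By Lemma 4 and Step 2 of Theorem 2, the minimizers $u_i^c$ of $F_{i,c}$ are unique and uniformly separated in $c$.

Linear independence lets us choose embeddings $K\sqrt L\,u_i^{y_s}$. Take classifier rows $K\sqrt L\,u_i^c$ and zero bias. For a large constant $K$, the objective then exceeds the minimum of its contrastive part by $O(\gamma L)$. Every parameter vector that does at least as well satisfies

$$\mathcal L_{ce}=O(\gamma L),\qquad\|w_i\|^2=O(L),\qquad\hat r_{i,s}=u_i^{y_s}+o(1).\tag{12}$$

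Its logit margins are at least $L/2$, while $\Theta_i$ and $\vartheta_i$ are $O(\sqrt L)$. Hence every $\|r_{i,s}\|$ is of exact order $\sqrt L$. In particular, the minimum is attained.

*Step 2: The orbit stays near the simplices.* Let $Y_t=(u_1^c)_c$ in round $t$, and put $\delta_t=\max_{i,s}\|\hat r_{i,s}-Y_t^{y_s}\|$. Take $Y_0$ to be the start and $\delta_0=0$.

The next anchors are normalized positive combinations of embeddings, so they lie within $O(\delta_t)$ of $Y_t$. The aggregation weights are $N^{-1}(1+O(\delta_t^2))$, so different clients' anchors differ by $O(\delta_t^2)$. Lemma 4 and (12) give

$$Y_{t+1}=T(Y_t)+O(\delta_t),\qquad\delta_{t+1}=O(\delta_t^2)+o(1).$$

By Theorem 2(b), the $T$-orbit of $Y_0$ enters the contraction neighborhood of Lemma 7 in finitely many rounds. Apply induction, using continuity until then and contraction afterwards. We obtain $\sup_t\delta_t=o(1)$, and every limit point of $Y_t$ lies within $o(1)$ of a consensus simplex. In particular, Step 1 applies in every round.

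*Step 3: A stationary limit point would be aligned.* Suppose a limit point of the parameters is stationary. Let $H'$ be the span of the differences of the $C$ vectors $\hat q_1^c+N^{-1}\sum_j\hat p_j^c$, so that $\dim H'\le n$. For a unit vector $z\perp H'$, put $\zeta=\max_{i,s}|z\cdot\hat r_{i,s}|$.

Every anchor has $z$-component $O(\zeta)$. The coefficients expressing $\hat q_i^c$ and $\hat q_1^c$ in terms of the $\hat p_j^c$ differ by $o(1)$. The softmax weights of the different terms in (1) also agree up to $o(1)$. In $\nabla F_{i,y}$, replace these weights by one common set and replace $\hat q_i^c$ by $\hat q_1^c$. The resulting vector lies in $H'$, so

$$|z\cdot\nabla F_{i,y_s}(\hat r_{i,s})|\le o(1)\,\zeta.$$

Near a consensus simplex, $-\hat r_{i,s}\cdot\nabla F_{i,y_s}(\hat r_{i,s})$ is bounded below by a positive constant. Evaluate the quadratic form (6) at $z$, for a client attaining $\zeta$. Its left side is nonnegative, so for a constant $c_0>0$,

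$$(c_0-o(1))\,\zeta^2\le\gamma\|\Theta_iz\|^2.$$

By (12), the logit gradient $\Delta$ of Lemma 1 is $O(\gamma L)$. Thus $\gamma\Theta_iz=-\Delta R_i^\top z$ gives $\gamma\|\Theta_iz\|^2=O(\gamma L^3)\,\zeta^2$. For small $\gamma$, this forces $\zeta=0$.

All embeddings therefore lie in $H'$. Each client's embeddings span at least $n$ dimensions, so Lemma 1 gives $\operatorname{range}W_i=H'$ for all $i$. The point is aligned and has rank $n\ge2$.

*Step 4: Apply Theorem 1.* We have $M_i\ge C^2+1=n^2+2C$. By Theorem 1(b) and Fubini's theorem, for almost every dataset no such point exists for almost every $\gamma$. Hence no limit point is stationary.

Finally, suppose $\mathbf P_{t+1}-\mathbf P_t\to0$ along a subsequence. The parameters of round $t+1$ minimize the objectives defined by $\mathbf P_t$ and produce $\mathbf P_{t+1}$. They are bounded, and their embeddings stay away from zero. Any of their limit points along the subsequence would satisfy (3), a contradiction. ∎
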